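# Distributed Linear Bandits with Adversarial Action Sets: Near-Optimal Regret with Polylogarithmic Upload per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ agents that play the same $d$-dimensional linear bandit for $T$ steps and communicate through a server. The action sets of each agent are chosen in advance by an adversary and are seen by nobody else. We give a protocol with near-optimal regret $\tilde O(d\sqrt{MT})$ in which all agents together upload $\tilde O(M+d^2)$ bits and the server broadcasts $\tilde O(d^2)$ bits. Once $M\ge d^2$, the average agent therefore sends only polylogarithmically many bits over the whole horizon. If all agents see the same time-varying action set, $d^2$ improves to $d$ and both costs are optimal. We also show that the minimax regret with $B$ uploaded bits is $\tilde\Theta(Md\sqrt{T/\min\{B,M\}})$ whenever $B$ exceeds $d^2$ (respectively $d$) by a polylogarithmic factor.

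## 1 Introduction

Many bandit problems are played by a large population of devices at once. A recommender, for example, offers each user a different and changing list of items, while the reward model it learns is shared. Pooling the observations of $M$ devices lowers regret by a factor of $\sqrt M$. The expensive part of pooling is often the upload: one broadcast reaches everyone, but each device has to transmit its own data.

Wang, Hu, Chen and Wang [24] asked how much communication near-optimal regret requires. For a fixed set of arms their answer is very strong. In their DEMAB and DELB protocols, once there are enough agents, a typical agent uploads only logarithmically many numbers. This comes from a division of labour: an agent pulls one arm many times and reports one average.

The division of labour breaks down when the action sets change, since no arm need be offered twice. The DisLinUCB protocol of [24] and its successors upload sufficient statistics instead, which costs a $d\times d$ matrix per agent at each synchronization. One might expect $d$ bits per agent to be a barrier, because that is the price of estimating a $d$-dimensional mean at the centralized rate [5]. Must the upload of an agent grow with the dimension?

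We show that it need not. In our protocol an agent follows one random direction for a long time, turns it into an action in whatever set is offered, and reports one signed sum of rewards. The server can use this number without knowing which actions produced it.

### 1.1 Problem Setting

**Communication Model.** Between two time steps the agents and the server may exchange messages, in at most $T^{O(1)}$ rounds. The *upload cost* is the expected total number of bits sent by the agents. The *broadcast cost* is the expected number of bits announced by the server, each counted once. The point-to-point cost of [24] corresponds to the upload cost plus $M$ times the broadcast cost. As in DEMAB, public randomness is available. Our lower bounds allow it, and also allow the server to send different messages to different agents.

**Distributed Linear Bandits.** At time $t$, agent $i$ sees a nonempty compact subset $\mathcal D_{t,i}$ of the unit ball of $\mathbb R^d$. It plays $x_{t,i}\in\mathcal D_{t,i}$ and observes $y_{t,i}=\langle x_{t,i},\theta^*\rangle+\eta_{t,i}$. Here $\|\theta^*\|\le1$, and the noise $\eta_{t,i}\in[-1,1]$ is drawn afresh from a zero-mean law that may depend on $t$, $i$ and $x_{t,i}$. The regret is
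$$REG(T)=\sum_{t=1}^T\sum_{i=1}^M\max_{x\in\mathcal D_{t,i}}\langle x-x_{t,i},\theta^*\rangle .$$

The sets are arbitrary but fixed before play begins. They are *private* if only agent $i$ sees $\mathcal D_{t,i}$. They are *common* if $\mathcal D_{t,i}=\mathcal D_t$ is shown to everyone at time $t$, which is the time-varying model of [24]. We assume $T\ge\max\{M,d,2\}$, and $\tilde O$ hides powers of $\log T$. Regret $\tilde O(d\sqrt{MT})$ is called near-optimal, since unlimited communication cannot improve it in the worst case.

### 1.2 Our Contribution

We propose DEAR (Distributed Elimination from Aggregated Rewards). Table 1 compares it with earlier protocols.

**Private Action Sets.** DEAR has near-optimal regret with upload cost $\tilde O(M+d^2)$ and broadcast cost $\tilde O(d^2)$. The upload cost is optimal up to logarithmic factors for $M\ge d^2$. With smaller budgets, down to $\tilde O(d^2)$ bits, DEAR attains the optimal trade-off between regret and upload.

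**Common Action Sets.** The costs become $\tilde O(M+d)$ and $\tilde O(d)$, and we prove matching lower bounds for both. The point-to-point cost $O(M^{1.5}d^3)$ of DisLinUCB thus drops to $\tilde O(Md)$. Up to logarithms, changing action sets cost no more than a fixed one, in either direction of communication.

| Action sets | Protocol | Total upload | Download per agent |
|---|---|---|---|
| Fixed | DELB [24] | $M+d$ | $d$ |
| Stochastic, known law | DisBE-LUCB [2] | $Md$ | $d$ |
| Adversarial | DisLinUCB [24] | $M^{1.5}d^3$ | $M^{0.5}d^3$ |
| Adversarial, private | DEAR (Theorem 1) | $M+d^2$ | $d^2$ |
| Adversarial, common | DEAR (Theorem 3) | $M+d$ | $d$ |
| Fixed | Lower bound (Theorems 2, 4) | $M+d$ | $d$ |

*Table 1: Communication for near-optimal regret, with logarithmic factors omitted. The last row assumes that $M$ exceeds a power of $\log T$.*

The results have limitations. Unlike DisLinUCB, DEAR needs an oblivious adversary. Its logarithmic factors are large and not optimized, and we do not study running time. We also do not prove that the $d^2$ terms are necessary.

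## 2 Related Work

Protocols for adversarial action sets have been developed for differential privacy [8], asynchronous agents [15, 19] and finitely many arms [10]. They all exchange Gram matrices, which [25] compresses by sketching.

Smaller costs are known under stronger assumptions on the sets. Amani et al. [2] use $\tilde O(Md)$ communication for stochastic contexts. They also show that fewer than $Md/64$ bits force regret $\Omega(M\sqrt{dT})$. Their proof counts the bits that agents *receive*, so it does not conflict with our upload bounds. Salgia and Zhao [22] use $O(d\log T)$ bits per agent on the unit ball. Hanna et al. [14] avoid sending stochastic contexts, but spend a few bits on every pull. Lau et al. [17] use one bit per batch of pulls from a fixed action set.

We borrow several tools.

- Layered elimination is due to Auer [3] and Chu et al. [6]. Confidence bounds based on Gaussian width appear in [23].
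- The proof of Lemma 1 is close to the argument behind the $\ell$-position of a convex body [11, 21]. Gaussian-smoothed Hessians are used for convex bandits in [16].
- Our dictionary is built by online row sampling [7], which Goranci et al. [13] proved robust to adaptive rows. We include a proof of the variant we need.
- Persistent Gaussian perturbations come from ensemble sampling [20], the one-point estimator from [12], and the dyadic schedule from continual counting [9].
- Theorem 2 adapts the Fisher information method of Barnes, Han and Özgür [4].

## 3 Main Results for Private Action Sets

We recall layered elimination, present DEAR, and then state its guarantee and a lower bound. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^d$, $|X|_q=(\mathbb E|X|^q)^{1/q}$, and $c,C$ are positive absolute constants.

### 3.1 Elimination with Time-varying Action Sets

For a compact set $\mathcal A$ and a matrix $V\succ0$, define
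$$\bar{\mathcal A}=\tfrac12(\operatorname{conv}\mathcal A-\operatorname{conv}\mathcal A),\qquad \phi_{\mathcal A}(v)=\max_{x\in\bar{\mathcal A}}\langle x,v\rangle,\qquad w(\mathcal A,V)=\mathbb E\,\phi_{\mathcal A}(V^{-1/2}g).$$
An agent restricted to $\mathcal A$ can *measure* any $\bar x\in\bar{\mathcal A}$. It writes $\bar x=\frac12(\mathbb Ex^+-\mathbb Ex^-)$ with random $x^\pm\in\mathcal A$, draws a uniform sign $\sigma$, plays $x^\sigma$, and records $Y=\sigma y$. Then $|Y|\le2$ and $\mathbb EY=\langle\bar x,\theta^*\rangle$.

Each layer $l=1,\dots,l^*$ keeps a matrix $V$ and an estimate $\nu$ whose error behaves like $2^{-l}V^{-1/2}g$. An action set passes through the layers in order. If its width $w(\mathcal A,V)$ is at most 1, the layer eliminates bad actions and hands the rest on. Otherwise the agent explores on behalf of that layer.

### 3.2 The DEAR Protocol

The following lemma takes over the role that the $G$-optimal design plays in DELB. It shows that every wide set can measure a large *linear* function of a Gaussian vector.

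**Lemma 1.** *Let $\mathcal A$ lie in the unit ball, let $w(\mathcal A,V)>1$, and let $\tau>0$. There is a matrix $H=H(\mathcal A,V)\succeq0$ with $\operatorname{tr}(V^{-1}H)=\tau$ and $\|HV^{-1/2}\|\le\tau$ such that, for $u\sim N(0,V)$ and all $q\ge2$,*
$$\big|\,\|HV^{-1}u\|_{\bar{\mathcal A}}\,\big|_q\le C\tau\sqrt q\,\log(2d).$$
*Here $\|\cdot\|_{\bar{\mathcal A}}$ is the norm on $\operatorname{span}\bar{\mathcal A}$ whose unit ball is $\bar{\mathcal A}$.*

Each exploration step $s$ has such a matrix $H_s$, known only to its agent. Agents occasionally upload a rank-one sample of $H_s$, which we call an *atom*. After $k$ atoms, the public matrix $V_k=\lambda I+\sum_{h\le k}a_ha_h^\top$ approximates $\lambda I+\sum_sH_s$. Only $\tilde O(d)$ atoms are ever needed.

Rewards are collected by *probes*. A probe $p$ covers a run of consecutive exploration steps of one agent and carries a public Gaussian path
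$$u_{p,k}=\sqrt\lambda\,z_{p,0}+\sum_{h\le k}z_{p,h}\,a_h\sim N(0,V_k).$$
Here $z_{p,0}\in\mathbb R^d$ and $z_{p,h}\in\mathbb R$ are independent standard Gaussians. Let $k(s)$ be the number of atoms present at step $s$. The probe measures a fixed multiple of $H_sV_{k(s)}^{-1}u_{p,k(s)}$ and adds up the results. Its total estimates $\langle c_p,\theta^*\rangle$, where
$$c_p=\sum_{s\in p}H_sV_{k(s)}^{-1}u_{p,k(s)},\qquad\text{and}\qquad \mathbb E\big[u_{p,k}\,c_p^\top\big]=\sum_{s\in p}H_s\quad\text{for }k\ge\max_{s\in p}k(s).\tag{1}$$
The server multiplies the reported number by $u_{p,k}$ and obtains an estimate of $\sum_{s\in p}H_s\theta^*$. It never needs the individual matrices $H_s$.

The estimate is refreshed $\tilde O(d)$ times, and polling every agent each time would cost $Md$. We therefore group the steps into dyadic *blocks*. A block that spans a fraction $f$ of the atoms polls only a fraction $f$ of the probes. Short blocks are polled sparsely, but their sums also carry less noise, and the two effects cancel.

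**Protocol 1: DEAR.** At time $t$, each agent $i$ sets $\mathcal A=\mathcal D_{t,i}$ and does the following for $l=1,\dots,l^*$, using the current $V_k$ and $\nu_k$ of layer $l$.

1. If $w(\mathcal A,V_k)>1$, this is an *exploration step* of layer $l$. Compute $H(\mathcal A,V_k)$, call `Serve` and `Sample`, and stop.
2. Otherwise replace $\mathcal A$ by $\{x\in\mathcal A:\max_{x'\in\mathcal A}\langle x'-x,\nu_k\rangle\le2^{1-l}\}$.

An agent that passes all layers plays any action in $\mathcal A$. After the time step, the server calls `Update` once for each new atom. The three subroutines are specified in Appendix A.

### 3.3 Regret and Communication Efficiency of DEAR

A parameter $m\in[1,M]$ controls how many probes are active. The choice $m=M$ gives near-optimal regret.

**Theorem 1.** *For private action sets, DEAR has expected regret $\tilde O(Md\sqrt{T/m})$, upload cost $\tilde O(m+d^2)$ and broadcast cost $\tilde O(d^2)$.*

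We sketch the case $m=M$. The full proof is in Appendix B.

**Regret.** Every atom increases $\det V_k$, so layer $l$ has $\tilde O(4^ld^2+Md)$ exploration steps. Each costs $O(2^{-l})$. The main work is to show that, in every seminorm, $\nu_k-\theta^*$ is no larger than $2^{-l}V_k^{-1/2}g$. The difficulty is that (1) holds only in expectation, and its fluctuation is multiplied by $\theta^*$. The server removes this error by iterative refinement, using fresh probes in each round.

**Communication.** Each of the logarithmically many block lengths uses $\tilde O(M+d^2)$ probes, and each probe reports one number. The atoms and the server's iterates make up $\tilde O(d)$ vectors.

### 3.4 Lower Bound

**Theorem 2.** *Let $T\ge d^2$. Consider any protocol with upload cost at most $B$ on every instance and with unlimited download.*

*(a) On some instance in which every action set is the unit ball, its expected regret is at least $cMd\sqrt{T/\min\{M,\,1+B\log T\}}$.*

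*(b) On some instance with common action sets of size two, its expected regret is at least $cMd\sqrt{T/(d+B\log T)}$.*

By Theorems 1 and 2(a), the minimax regret for $T\ge d^2$ and $B\ge d^2\log^CT$ is
$$\tilde\Theta\Big(Md\sqrt{T/\min\{B,M\}}\Big).\tag{2}$$
Part (b) shows that, for $B\le M$, the bound (2) cannot be improved even with two arms. It also locates the barrier of $d$ bits per agent: that much upload is needed for the smaller regret $\tilde O(\sqrt{dMT})$ available with few arms.

## 4 Main Results for Common Action Sets

### 4.1 Regret and Communication Efficiency of DEAR

With common sets, everyone can compute every $H_s$. The atoms are then drawn from public randomness and are never transmitted. The server also knows every $c_p$, so it can run the refinement without announcing its iterates.

**Theorem 3.** *For common action sets, DEAR has expected regret $\tilde O(Md\sqrt{T/m})$, upload cost $\tilde O(m+d)$ and broadcast cost $\tilde O(d)$.*

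### 4.2 Lower Bound

**Theorem 4.** *Let $d\ge256$ and $T\ge d^2$. Suppose that a protocol has upload cost at most $cd/\log T$ on every instance, or that on every instance the agents receive at most $cMd/\log T$ bits in total in expectation. Then its expected regret is $\Omega(Md\sqrt T)$ on some instance in which every action set is the unit ball.*

Agents that never communicate achieve regret $\tilde O(Md\sqrt T)$ [1]. For common sets the trade-off is therefore determined up to logarithmic factors. Fewer than about $d$ uploaded bits do not help, and beyond that point the regret is given by (2).

## A Detailed Description of DEAR

**Parameters.** Let $L=\lceil C_0\log T\rceil$ for a large absolute constant $C_0$. The constants $C$ below do not depend on $C_0$, so $L$ may be assumed larger than any of them. If $mT\le d^2$, the claimed regret bound is trivial. Otherwise put $l^*=\lceil\log_2(\sqrt{mT}/d)\rceil$ and $\kappa=M/m$. Layer $l$ uses
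$$n=L^{20}(\kappa4^ld^2+Md),\quad \lambda=\frac1n,\quad \varepsilon=L^{-4},\quad Q=dL^5,\quad \tau=\frac{\varepsilon Q}n,\quad \rho=\frac1{\tau L^3}.$$
For a block length $b\le Q$, set

- $N_b=M+\kappa db$ and $r=L^{10}$ for private sets;
- $N_b=M$ and $r=\lceil L^{10}d/m\rceil$ for common sets.

In both cases let
$$n_b=2Lnb/Q,\qquad t_b=\lceil n_b/N_b\rceil,\qquad \pi_b=b/(\kappa Q),\qquad S=L^2r.$$
Everything below refers to a single layer.

**Sample.** Write $V_k^{-1/2}H_sV_k^{-1/2}=\sum_h\lambda_hv_hv_h^\top$ with orthonormal $v_h$. Independently for each $h$, the agent emits a Poisson$(\lambda_h/\varepsilon)$ number of copies of the atom $\sqrt\varepsilon\,V_k^{1/2}v_h$. The expected number of atoms is $Q/n$, and the expected sum of their outer products is $H_s$.

The atoms of one time step are appended to the dictionary in uniformly random order. For private sets they are uploaded and broadcast. If the layer reaches $Q$ atoms it shuts down, and later steps that reach it play arbitrarily.

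**Blocks and probes.** *Epoch* $k$ consists of the exploration steps with $k(s)=k$, and may be empty. For $1\le k\le Q$, let $b(k)$ be the largest power of two dividing $k$, and let $k^-=k-b(k)$. *Block* $k$ has length $b=b(k)$ and consists of epochs $k^-,\dots,k-1$. Blocks of equal length are disjoint.

Each agent cuts its own steps in the block into consecutive *segments* of $t_b$ steps, the last possibly shorter. There is one probe for each segment, *round* $j\in[L]$ and *channel* in $[r]$. Every probe has an independent path and a counter $R_p$, initially zero. It is *active* independently with probability $\pi_b$.

**Serve.** At step $s$, the agent draws a length in $\{1,2,4,\dots,2^{L-1}\}$, a round and a channel, uniformly among the $S$ triples. The triple names at most one probe $p$ whose segment contains $s$. If this probe exists and is active, and if
$$\bar x_{s,p}=\rho H_sV_{k(s)}^{-1}u_{p,k(s)}$$
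lies in $\bar{\mathcal A}$, the agent measures $\bar x_{s,p}$ and adds $SY/\rho$ to $R_p$. Otherwise it plays any action in $\mathcal A$ and discards the reward.

**Update.** Initially $\mu_0=\beta_0=\nu_0=0$. When atom $k$ arrives, block $k$ is complete. The server sets $\mu^{(0)}=0$ and computes, for $j=1,\dots,L$,
$$\mu^{(j)}=\mu^{(j-1)}+V_k^{-1}\Big[V_{k^-}\big(\mu_{k^-}-\mu^{(j-1)}\big)+\frac1{r\pi_b}\sum_pu_{p,k}\big(R_p-\langle c_p,\mu^{(j-1)}\rangle\big)\Big].\tag{3}$$
The sum runs over the active probes of block $k$ and round $j$. For private sets, the server broadcasts $\mu^{(j-1)}$ and each such probe uploads $R_p-\langle c_p,\mu^{(j-1)}\rangle$. For common sets, the probe uploads $R_p$.

Finally the server sets $\mu_k=\mu^{(L)}$ and broadcasts the $b$ *labels* $\langle a_h,\mu_k\rangle$ for $k^-<h\le k$. Everyone computes
$$\beta_k=\beta_{k^-}+\sum_{k^-<h\le k}a_h\langle a_h,\mu_k\rangle,\qquad \nu_k=V_k^{-1}\beta_k.$$

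## B Proof of Theorems 1 and 3

We first treat messages as real numbers and deal with rounding at the end. We use three standard facts about a seminorm $\phi$, valid for $q\ge1$ [18]. In them, the $\epsilon_p$ are independent uniform signs.

- *Gaussian moments:* $|\phi(g)|_q\le C\sqrt q\,\mathbb E\phi(g)$.
- *Symmetrization:* $|\phi(\sum_p(X_p-\mathbb EX_p))|_q\le2|\phi(\sum_p\epsilon_pX_p)|_q$ for independent vectors $X_p$.
- *Contraction:* $|\phi(\sum_p\epsilon_p\alpha_pv_p)|_q\le\max_p|\alpha_p|\cdot|\phi(\sum_p\epsilon_pv_p)|_q$ for fixed scalars $\alpha_p$ and vectors $v_p$.

We also use that, for $q\ge L$, a maximum of at most $e^L$ variables satisfies $\big|\max_p|X_p|\big|_q\le e\max_p|X_p|_q$.

**Fact 1.** *The parameters satisfy the following.*

1. *$M\le n/Q$ and $M\tau\le\varepsilon$.*
2. *$LS\le t_b\le2n_b/N_b$ and $t_b\tau\le b/N_b$.*
3. *$J_b:=2N_br\pi_b\ge L$.*
4. *Each of $n$, $MT$ and the total number of probes is at most $e^{L/10}$.*

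*Proof.* Item 1 follows from $n\ge L^{20}Md$. In both settings $L^{10}\kappa d\le rN_b\le L^{10}b(M+\kappa d)$, while $n_b\ge2L^{16}b(M+\kappa d)$ and $n_b\tau=2L\varepsilon b$. These give items 2 and 3. The quantities in item 4 are bounded by fixed polynomials in $L$ and $T$. ∎

*Proof of Lemma 1.* Let $K=V^{-1/2}\bar{\mathcal A}$, let $h_K$ be its support function, and write $w=w(\mathcal A,V)=\mathbb Eh_K(g)$. The gradient $f=\nabla h_K$ exists almost everywhere, lies in $K$, and satisfies $\langle f(g),g\rangle=h_K(g)$.

Put $P=\mathbb E[f(g)g^\top]$. Differentiating the Gaussian density shows that $P$ is the Hessian at $0$ of the convex function $v\mapsto\mathbb Eh_K(v+g)$. Hence $P$ is symmetric positive semidefinite, and $\operatorname{tr}P=w$. Define
$$H=(\tau/w)\,V^{1/2}PV^{1/2}.$$
Then $\operatorname{tr}(V^{-1}H)=\tau$. Since $\|V^{1/2}f\|\le1$, we have $\|V^{1/2}P\|\le1$, and so $\|HV^{-1/2}\|\le\tau$.

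Pisier's inequality [21, Theorem 2.5], combined with John's theorem, states the following. If $X$ is a normed space of dimension at most $d$ and $F$ is an $X$-valued function of $g$, then the linear part $F_1(g)=\mathbb E_{g'}[F(g')g'^\top]\,g$ satisfies
$$\big|\,\|F_1(g)\|_X\big|_2\le C\log(2d)\,\big|\,\|F(g)\|_X\big|_2.$$
Apply this to $F=f$ in the space with unit ball $K$. It gives $\big|\,\|Pg\|_K\big|_2\le C\log(2d)$. For $u=V^{1/2}g$ we have $\|HV^{-1}u\|_{\bar{\mathcal A}}=(\tau/w)\|Pg\|_K$, and the Gaussian moment bound finishes the proof. ∎

Taking $q=L^3$ in Lemma 1 and applying Markov's inequality gives
$$\big|\,\|\bar x_{s,p}\|_{\bar{\mathcal A}}\big|_{L^3}\le1/e,\qquad \Pr[\bar x_{s,p}\notin\bar{\mathcal A}]\le e^{-L^3}.\tag{4}$$

Let $A_k=\lambda I+\sum_{s:k(s)<k}H_s$.

**Lemma B.1.** *In each layer, the following hold with probability at least $1-e^{-L/2}$.*

1. *$-V_k/L\preceq V_k-A_k\preceq V_k/L$ for every $k$ that is reached.*
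2. *At the end of a time step that began with $k$ atoms, the sum of all $H_s$ so far is at most $2V_k$.*
3. *$\|V_k\|\le9T^2$ for all $k$, and there are fewer than $Q$ atoms.*
4. *Every epoch has at most $2Ln/Q$ steps.*

*Proof.* Spread each time step over a unit interval, and let $H$ be the sum of its matrices $H_s$. During the interval, let $A$ grow linearly by $H$, and let the atoms arrive as a Poisson process and be added to $V$. Both matrices start at $\lambda I$. Put
$$E=A^{-1/2}VA^{-1/2}-I,\qquad \tilde H=A^{-1/2}HA^{-1/2},\qquad q=2L,\qquad \Phi=\operatorname{tr}E^q=\operatorname{tr}(A^{-1}V-I)^q.$$
Stop when $\|E\|\ge1/(2L)$ or when atom $Q$ arrives. Before that, $\operatorname{tr}\tilde H\le2M\tau\le1$, and every possible atom $a$ has $\|\tilde a\|^2\le2\varepsilon$, where $\tilde a=A^{-1/2}a$.

Between arrivals, $\Phi$ has derivative $-q\operatorname{tr}(E^q\tilde H)-q\operatorname{tr}(E^{q-1}\tilde H)$. An arrival replaces $E$ by $E+\tilde a\tilde a^\top$. In the expansion of $\operatorname{tr}(E+\tilde a\tilde a^\top)^q$, a term with $h\ge1$ factors $\tilde a\tilde a^\top$ equals $\prod_{i\le h}\tilde a^\top E^{q_i}\tilde a$ with $\sum_iq_i=q-h$. By Hölder's inequality it is at most $(2\varepsilon)^{h-1}\tilde a^\top|E|^{q-h}\tilde a$.

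The arrival intensity integrates $\tilde a\tilde a^\top$ to $\tilde H$. So the terms with $h=1$ cancel the second part of the derivative. Bounding the other terms by Taylor's theorem, the expected rate of change of $\Phi$ is at most
$$\operatorname{tr}\big(\psi(|E|)\tilde H\big),\qquad \psi(y)=-qy^q+q^2\varepsilon(y+2\varepsilon)^{q-2}.$$
For $y\ge1/(20L)$ we have $(1+2\varepsilon/y)^q\le2$ and $2q\varepsilon\le y^2$, so $\psi(y)\le0$. For smaller $y\ge0$ we have $\psi(y)\le400(10L)^{-q}$. By Dynkin's formula and Markov's inequality, $\|E\|$ reaches $1/(2L)$ with probability at most $400T\,5^{-q}\le e^{-L}$. Assume that it does not.

During a time step that began with $k$ atoms, $A$ grows by $H\preceq M\tau V_k\preceq\varepsilon V_k$. This gives items 1 and 2, and shows that $V\preceq2V_k$ throughout the step. Each atom therefore multiplies $\det V$ by at least $1+\varepsilon/2$.

By Lemma 1, $\|H_s\|\le\tau\|V\|^{1/2}$. Hence $\|V\|\le2\|A\|\le2+2T\|V\|^{1/2}$, which gives $\|V\|\le9T^2$. So the number $k$ of atoms satisfies $k\varepsilon/4\le d\log(9T^2n)<dL/4$. This proves item 3.

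Finally, the first $\lceil Ln/Q\rceil$ steps of an epoch all fail to emit an atom with probability at most $e^{-L}$. Once an atom is emitted, the epoch ends within $M\le n/Q$ further steps. A union bound over $Q$ epochs proves item 4. ∎

**Conditioning.** Give every layer its own independent copy of the randomness at each pair $(t,i)$, including the seed that generates the reward noise. Fix a layer $l$. Let $\mathcal G$ be generated by all randomness of the lower layers and by the draws and orderings in `Sample` for layer $l$.

The action sets are fixed in advance, and the width test does not involve the layer's own estimate. So $\mathcal G$ determines the sets that reach layer $l$, its exploration steps, all $H_s$ and $V_k$, and all segments. In Lemmas B.2–B.4 we condition on $\mathcal G$ and assume the event of Lemma B.1. A block of length $b$ then has at most $n_b$ steps, and hence at most $n_b/t_b+M\le2N_b$ segments.

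For a random vector $v$, let $[v]_k$ be the least $\alpha$ such that
$$|\phi(v)|_L\le\alpha\,\mathbb E\phi(V_k^{-1/2}g)\quad\text{for every seminorm }\phi.$$
This quantity satisfies the triangle inequality. For a fixed matrix $U$ and a fixed number $\delta$ it also satisfies
$$[Uv]_k\le\big\|V_k^{1/2}UV_{k'}^{-1/2}\big\|\,[v]_{k'},\qquad\qquad [v]_k\le2\delta\ \text{ if }\|V_k^{1/2}v\|\le\delta\text{ surely}.\tag{5}$$
The first bound holds because $\phi\circ U$ is a seminorm and the expected seminorm of a centered Gaussian increases with its covariance. The second follows by writing $\phi$ as a maximum of linear functions.

Fix a block $k$ of length $b$ and a round $j$. Sums over $p$ now run over the probes of this block and round. Let $\delta_p$ indicate that $p$ is active, and put $\xi_p=V_k^{-1}u_{p,k}\sim N(0,V_k^{-1})$.

Given the $\delta_p$, the vector $\sum_p\epsilon_p\delta_p\xi_p$ is Gaussian with covariance $(\sum_p\delta_p)V_k^{-1}$. The count $\sum_p\delta_p$ is binomial with mean at most $J_b$, and $J_b\ge L$, so $|\sum_p\delta_p|_L\le CJ_b$. Therefore
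$$\Big|\phi\Big(\sum_p\epsilon_p\delta_p\xi_p\Big)\Big|_{2L}\le C\sqrt{LJ_b}\;\mathbb E\phi(V_k^{-1/2}g).\tag{6}$$
The update (3) has two sources of random error:
$$F=\frac1{r\pi_b}\sum_p\delta_p\xi_pc_p^\top-V_k^{-1}(A_k-A_{k^-}),\qquad W=\frac1{r\pi_b}\sum_p\delta_p\xi_p\big(R_p-\langle c_p,\theta^*\rangle\big).$$

**Lemma B.2.** *If $v$ is independent of the paths and indicators of these probes, then $[Fv]_k\le[v]_k/L$.*

*Proof.* We first bound $c_p$. For $s$ in the segment of $p$, let $G_s$ be the sum of $H_{s'}$ over the steps $s'\le s$ of that segment. We claim that $G_s\preceq\gamma V_{k(s)}$, with $\gamma$ as follows.

- For private sets, $\gamma=1/(\kappa d)$. Indeed $\operatorname{tr}(V_{k(s)}^{-1}G_s)\le t_b\tau\le b/N_b$.
- For common sets, $\gamma=2/M$. Indeed all $M$ agents have the same matrices, so item 2 of Lemma B.1 gives $MG_s\preceq2V_{k(s)}$.

In both cases $\gamma\kappa Q/r\le2L^{-5}$.

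For $s'\le s$ we have $\mathbb E[u_{p,k(s)}u_{p,k(s')}^\top]=V_{k(s')}$. Using also $V_{k(s)}\preceq V_k$, we obtain
$$\mathbb E\,c_p^\top V_k^{-1}c_p=\sum_{s\in p}\operatorname{tr}\Big(V_k^{-1}H_sV_{k(s)}^{-1}(2G_s-H_s)\Big)\le2\gamma\,t_b\tau\le\frac{2\gamma b}{N_b}.$$
The function $\sigma_p(x)=(\mathbb E\langle c_p,x\rangle^2)^{1/2}$ is a seminorm, and the last display gives $\mathbb E\sigma_p(V_k^{-1/2}g)\le\sqrt{2\gamma b/N_b}$. Hence
$$\big|\max_p\sigma_p(v)\big|_L\le C\sqrt{\gamma b/N_b}\;[v]_k.\tag{7}$$

Now condition on $v$. Every step of the block lies in exactly $r$ of these probes. By (1), $Fv$ is therefore a centered sum of independent vectors, one for each probe. Apply symmetrization, then contraction with $\alpha_p=\langle c_p,v\rangle$, then Cauchy–Schwarz and (6). This gives
$$|\phi(Fv)|_L\le\frac{C\sqrt{LJ_b}}{r\pi_b}\,\Big|\max_p|\langle c_p,v\rangle|\Big|_{2L}\,\mathbb E\phi(V_k^{-1/2}g).$$
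Each $\langle c_p,v\rangle$ is a centered Gaussian, so the middle factor is at most $C\sqrt L\max_p\sigma_p(v)$. Taking $L$-th moments over $v$ and using (7), we get
$$[Fv]_k\le\frac{CL}{r\pi_b}\sqrt{\frac{J_b\gamma b}{N_b}}\,[v]_k\le CL\sqrt{\frac{\gamma\kappa Q}{r}}\,[v]_k\le\frac{[v]_k}L.\qquad∎$$

**Lemma B.3.** $[W]_k\le2^{-l}L^{-3}$.

*Proof.* Let $X_s=Y_s\xi_p$ if step $s$ measures for one of these probes $p$ and records $Y_s$. Let $X_s=0$ otherwise. Given the paths and indicators, the $X_s$ are independent. Writing $\mathbb E'$ for the corresponding conditional expectation,
$$\rho r\pi_bW=S\sum_s(X_s-\mathbb E'X_s)-\sum_p\delta_p\xi_p\sum_{s\in p}\langle\bar x_{s,p},\theta^*\rangle\,\mathbf 1[\bar x_{s,p}\notin\bar{\mathcal A}].$$
We have $|\langle x,\theta^*\rangle|\le\|x\|_{\bar{\mathcal A}}$. By Hölder's inequality and (4), each summand of the double sum has $[\cdot]_k\le C\sqrt L\,e^{-L^2/3}$. The double sum thus has $[\cdot]_k\le1$.

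For the first sum, symmetrize over the steps. This produces $\sum_p\delta_pZ_p\xi_p$, where $Z_p$ is the sum of $\epsilon_sY_s$ over the steps that measure for $p$. Conditionally, $Z_p$ is a sum of at most $t_b$ independent symmetric terms, each bounded by 2 and of variance at most $4/S$. Bernstein's inequality and $t_b\ge LS$ give $\big|\max_p|Z_p|\big|_{2L}\le C\sqrt{Lt_b/S}$.

No step measures for two probes. So multiplying each $Z_p$ by a new independent sign leaves the joint law of the $Z_p$, $\delta_p$ and $\xi_p$ unchanged. Contraction in the new signs, Cauchy–Schwarz and (6) now give
$$[W]_k\le\frac{CL\sqrt{St_bJ_b}}{\rho r\pi_b}\le\frac{CL^2}{\rho}\sqrt{\frac{n_b}{\pi_b}}\le CL^{6.5}\,d\sqrt{\frac\kappa n}\le CL^{-3.5}\,2^{-l}.$$
Here we used $t_bJ_b\le4n_br\pi_b$, $n_b/\pi_b=2L\kappa n$ and $1/\rho=dL^4/n$. ∎

**Lemma B.4.** *For every $k$ that is reached, $[\nu_k-\theta^*]_k\le C2^{-l}/L$.*

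*Proof.* Put $e^{(j)}=\mu^{(j)}-\theta^*$ and $e_k=\mu_k-\theta^*$. Equation (3) reads
$$e^{(j)}=V_k^{-1}\big[(V_k-A_k)-(V_{k^-}-A_{k^-})\big]e^{(j-1)}-Fe^{(j-1)}+V_k^{-1}V_{k^-}e_{k^-}+W.$$
A counter depends only on the path and indicator of its own probe and on the randomness of individual steps. Hence $e^{(j-1)}$ is independent of the paths and indicators of round $j$ of block $k$. Lemmas B.1–B.3 and (5) give
$$[e^{(j)}]_k\le\tfrac3L\,[e^{(j-1)}]_k+[e_{k^-}]_{k^-}+2^{-l}L^{-3}.$$
Since $[e^{(0)}]_k\le6T$, after $L$ rounds we have
$$[e_k]_k\le(1-3/L)^{-1}\big([e_{k^-}]_{k^-}+2^{1-l}L^{-3}\big).$$
The chain $k,k^-,(k^-)^-,\dots,0$ has at most $L$ links, and $[e_0]_0\le2\sqrt\lambda\le2^{-l}L^{-3}$. It follows that $[e_k]_k\le C2^{-l}L^{-2}$.

Finally, summing over the nonzero members $k'$ of the chain,
$$\nu_k-\theta^*=\sum_{k'}V_k^{-1}(V_{k'}-V_{k'^-})\,e_{k'}-\lambda V_k^{-1}\theta^*.$$
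Since $0\preceq V_{k'}-V_{k'^-}\preceq V_{k'}\preceq V_k$, the bounds (5) show that each of these at most $L+1$ terms has $[\cdot]_k\le C2^{-l}L^{-2}$. ∎

We can now prove the two theorems.

**Regret:** Consider a set $\mathcal A$ that passes the width test of layer $l$. It is determined by $\mathcal G$, and $\phi_{\mathcal A}$ is a seminorm with $\mathbb E\phi_{\mathcal A}(V_k^{-1/2}g)\le1$. By Lemma B.4 and Markov's inequality, $\phi_{\mathcal A}(\nu_k-\theta^*)\le2^{-l}$ except with probability $e^{-L}$. With probability at least $1-T^{-2}$, this bound and Lemma B.1 hold for all layers, agents and times.

On that event, $|\langle x-x',\nu_k-\theta^*\rangle|\le2^{1-l}$ for all $x,x'\in\mathcal A$. By induction on $l$, an optimal action is never eliminated, and every action that survives layer $l$ has gap at most $2^{2-l}$. Layer $l$ has at most $2Ln$ exploration steps, each with gap at most $2^{3-l}$. Since $T\ge m$,
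$$\mathbb E[REG(T)]\le\sum_{l\le l^*}2L^{21}(\kappa4^ld^2+Md)\,2^{3-l}+MT\,2^{2-l^*}+2\le CL^{21}Md\sqrt{T/m}.$$

**Communication:** We have $\sum_{k\le Q}b(k)\le QL$. On the event of Lemma B.1, the expected number of reports in a layer is at most
$$L\sum_{k\le Q}J_{b(k)}\le2L^2rN_Q/\kappa.$$
This is $\tilde O(m+d^2)$ for private sets and $\tilde O(m+d)$ for common sets. By item 4 of Fact 1, the complementary event adds at most one report in expectation.

The labels are at most $QL=\tilde O(d)$ numbers. For private sets, the atoms add $O(Qd)$ numbers in each direction and the iterates add $QLd$ broadcast numbers. Both are $\tilde O(d^2)$. There are at most $L$ layers.

**Finite precision:** Round every transmitted number to a multiple of $e^{-5L}$, and let all parties use the rounded value.

In Lemma B.1, apply the potential argument to the matrix $V^\circ$ formed from the unrounded atoms. Until the stopping time $\|V-V^\circ\|\le e^{-L}\lambda$, and all inequalities in that proof have this much slack. The later lemmas use only Lemma B.1 and the formula for $V_k$ in terms of the atoms actually used.

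Rounding the reports, iterates and labels adds a term with $[\cdot]_k\le e^{-L}$ to each $e^{(j)}$ and to $\nu_k$. This follows from (5) and the triangle inequality. It preserves the independence used above and changes only the constant in Lemma B.4.

On the event of Lemma B.1, every transmitted number has second moment at most $e^{2L}$. Clipping at $\pm e^{2L}$ therefore alters the run with additional probability at most $e^{-L}$, which is negligible. Each number, together with a header that identifies it, then takes $O(L)$ bits. ∎

## C Proof of Theorem 2

Draw $\theta$ uniformly from $[-\Delta,\Delta]^d$, where $\Delta\sqrt d\le1/4$. The reward $y\in\{\pm\frac12\}$ has probability $\frac12+2y\langle x,\theta\rangle$, so its mean is $\langle x,\theta\rangle$. Note that $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=\Delta\sqrt d/2$.

Condition on all randomness of the protocol. The protocol becomes deterministic and the sample space becomes finite. Expectations, entropies and informations below are averaged over this randomness.

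Let $\Pi$ be the transcript of all uploads. The sender and timing of a message take $O(\log T)$ bits to describe. So for every $\theta$, the entropy of $\Pi$ is at most $h=1+CB\log T$. The same bound holds when $\theta$ is random.

Fix an agent $i$. Let $Z$ list, in chronological order, the outcome of every opportunity to upload (including silence) and the rewards of agent $i$. Then $Z$ determines all actions of agent $i$. Put $\Psi=\nabla_\theta\log P_\theta(Z)$.

**Lemma C.1.** *We have $\mathbb E\|\Psi\|^2\le16T\min\{M,1+2h\}$. If the action sets cycle through the $d$ pairs $\{\pm\mathbf e_j\}$ of coordinate vectors, then $\mathbb E\|\Psi\|^2\le16T+64Th/d$.*

*Proof.* The score of one reward is a multiple of the action, with conditional mean zero and coefficient at most 4 in absolute value. Since $\Psi$ is the conditional expectation of the sum of all $MT$ scores, $\mathbb E\|\Psi\|^2\le16MT$.

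A value of $Z$ fixes all messages of the server. Let $p_a(Z)$ be the probability that agent $a$, run alone against those messages, produces its own entries of $Z$. Then $P_\theta(Z)=\prod_ap_a(Z)$, and the same factorization holds for every prefix of $Z$. So $\nabla\log p_a(Z)$ is the sum of the conditional scores of the entries produced by $a$. Conditional scores of different entries are orthogonal, and therefore
$$\mathbb E\|\Psi\|^2=\sum_a\mathbb E\|\nabla\log p_a(Z)\|^2.$$
The term $a=i$ is at most $16T$.

For $a\ne i$, the vector $\nabla\log p_a$ is the mean of the total score $\Sigma$ of the solitary run, conditioned on an event of probability $p_a$. The Azuma–Hoeffding bound gives $\mathbb E\,e^{\langle v,\Sigma\rangle}\le e^{8T\|v\|^2}$. By Jensen's inequality, $\langle v,\nabla\log p_a\rangle\le8T\|v\|^2+\log(1/p_a)$ for all $v$. Hence $\|\nabla\log p_a\|^2\le32T\log(1/p_a)$.

Since $\prod_{a\ne i}p_a\ge P_\theta(\Pi)$, these terms sum to at most $32Th$ in expectation. For the cyclic sets, each coordinate is played at most $2T/d$ times, so $8T$ may be replaced by $16T/d$. ∎

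Let $\mathcal I\ge16T$ be the relevant bound from Lemma C.1. Choose $\Delta=\sqrt d/(2\sqrt{\mathcal I})$, which is admissible because $T\ge d^2$. For any vector $z=z(Z)$ of norm at most 1, integration by parts in each $\theta_j$ gives
$$\mathbb E\langle z,\theta\rangle=\sum_j\mathbb E\Big[\frac{\Delta^2-\theta_j^2}2\,z_j\Psi_j\Big]\le\frac{\Delta^2}2\sqrt{\mathcal I}=\frac{\Delta\sqrt d}4.$$

For (a), take $z=x_{t,i}$. Every step then has expected regret at least $\Delta\sqrt d/4$, for a total of $MTd/(8\sqrt{\mathcal I})$.

For (b), let $z$ be the sum of the agent's actions over one cycle, divided by $\sqrt d$. The best reward in a cycle is $\|\theta\|_1$, so each cycle has expected regret at least $\Delta d/4$. The total is at least $MT\Delta/8=MT\sqrt d/(16\sqrt{\mathcal I})$.

Substituting $\mathcal I$ proves both bounds on average over $\theta$, and hence for some $\theta$. ∎

## D Proof of Theorem 4

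Use the prior, the rewards and the conditioning of Appendix C, with the unit ball as the action set and $\Delta^2=d/(5000T)$.

Under the first hypothesis, let $\Pi_i=\Pi$. Under the second, let $\Pi_i$ be the messages received by agent $i$, with their timing. In both cases, if $c$ is small enough, at least half of the agents satisfy $H(\Pi_i)\le d/128$. Fix such an agent. Let $Z$ interleave $\Pi_i$ with its rewards $y_t$, write $x_t$ for its actions, and put $I=I(\theta;Z)$.

For the analysis only, define
$$v_1=0,\qquad v_{t+1}=v_t+\alpha x_t\big(y_t-\langle x_t,v_t\rangle\big),\qquad \alpha=24\Delta^2\le1,$$
and let $D=\sum_t\mathbb E\langle x_t,\theta-v_t\rangle^2$. We bound $I$ and $D$ in terms of each other.

Both $x_t$ and $v_t$ are determined by the part of $Z$ before $y_t$, and all reward probabilities lie in $[\frac14,\frac34]$. Bounding relative entropy by the $\chi^2$-divergence shows that $y_t$ adds at most $6\,\mathbb E\langle x_t,\theta-v_t\rangle^2$ to the information. The entries of $\Pi_i$ add at most $H(\Pi_i)$ in total. Thus
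$$I\le d/128+6D.\tag{8}$$

Expanding the recursion gives
$$\mathbb E\|\theta-v_{t+1}\|^2\le\mathbb E\|\theta-v_t\|^2-\alpha\,\mathbb E\langle x_t,\theta-v_t\rangle^2+\alpha^2/4.$$
Let $\bar\theta=\mathbb E[\theta\mid Z]$. Since $v_{T+1}$ is a function of $Z$, we have $\mathbb E\|\theta\|^2-\mathbb E\|\theta-v_{T+1}\|^2\le\mathbb E\|\bar\theta\|^2$. The prior is subgaussian with variance proxy $\Delta^2$, so the Donsker–Varadhan inequality gives $\mathbb E\|\bar\theta\|^2\le2\Delta^2I$. Summing over $t$,
$$D\le2\Delta^2I/\alpha+\alpha T/4=I/12+6\Delta^2T.\tag{9}$$

Together, (8) and (9) give $I\le d/64+72\Delta^2T\le d/32$. Therefore
$$\mathbb E\langle x_t,\theta\rangle\le\mathbb E\|\bar\theta\|\le\Delta\sqrt{2I}\le\Delta\sqrt d/4.$$
The best action earns at least $\Delta\sqrt d/2$ on average. So the agent has expected regret at least $T\Delta\sqrt d/4\ge d\sqrt T/300$. Summing over half of the agents completes the proof. ∎
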